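# The Least Degree of Formulae That Restore Rank and Consistency

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Ax=b$ be a real system of $m>n$ equations in $n$ unknowns, at distance $\varepsilon$ from a consistent system of rank $k$, and let $\hat x$ be the minimum length solution of the nearest such system. Van der Sluis and Veltkamp showed that suitable orthogonal projections give $\hat x$ up to $O(\varepsilon^2)$. We determine what each further order costs. Among rational functions of the data that give $\hat x$, or just one of its components, up to $O(\varepsilon^s)$ for almost all data, the least degree of the denominator is $ns$ if $k=n$ and $2k\lceil s/2\rceil$ if $k<n$. For $k=n$, the second order formulae for $\hat x$ with numerator and denominator of least degree are exactly the projections on $n$ fixed combinations of the columns. For $k=n$ we also find the least degree when a component of $\hat x$ is approximated by a root of an algebraic equation. Finally we treat the nearest system itself, for denominators that do not vanish on all consistent rank $k$ systems. The least degree is then $k(2s-1)$ if the result must have rank $k$, and $2ks$ if it must also arise by orthogonal projection.

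## 1. INTRODUCTION

### 1.1. Nearly Consistent Systems

All data in this paper are real, and $m>n\ge k\ge1$. We put $N=n+1$ and identify the pair $(A,b)$ with the $m\times N$ matrix $C=(A\mid b)$. By $\mathcal V$ we denote the set of consistent rank $k$ pairs, i.e., those with $\operatorname{rank}(A)=\operatorname{rank}(C)=k$.

Let $C=C_0+\varepsilon E$ with $C_0\in\mathcal V$. For small $\varepsilon$ there is a unique $\hat C\in\mathcal V$ nearest to $C$ in the Frobenius norm. Its minimum length solution $\hat x$ is the generalized, or truncated total, least squares solution. Finding it is an eigenvalue problem.

Van der Sluis and Veltkamp [15, Theorems 4.11 and 5.9] proved that this problem can be avoided at little loss. If the columns of $C$ are projected orthogonally on a $k$-dimensional space, and $A$ moves by $O(\varepsilon)$ in the process, then the projected pair has the minimum length solution $\hat x+O(\varepsilon^2)$. Ordinary least squares and the procedure HFTI of [10] are noniterative methods of this kind.

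### 1.2. Formulae and Their Degree

Once the rank and the pivots have been chosen, these methods return a rational function $p(C)/q(C)$. Here $q\neq0$ is a scalar polynomial in the entries of $C$, and $p$ is a scalar, vector or matrix polynomial. We call such a quotient a *formula*, and the total degree of $q$ its *degree*. A formula has *order* $s$ if its error is $O(\varepsilon^s)$ for almost all $(C_0,E)$.

For instance, let $k=n$. Cramer's rule applied to $n$ of the equations has degree $n$ and order 1. The normal equations have degree $2n$ and order 2.

Any order can be reached by a fixed number of steps of a suitable iteration. The question how far the exponent 2 can be improved therefore requires a measure of the size of a formula, and we use the degree. It governs the word length needed for exact evaluation on integer data (cf. [11]). It is not an operation count.

### 1.3. Earlier Work

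The comparison of least squares, projected and total least squares solutions was continued in [6, 7, 16, 17]. Those papers estimate the errors of given methods. The algebraic degree of the exact nearest matrix is studied in [5, 12].

The closest lower bounds known to us are those of Paterson [14] and Kung [9]. They bound the order of a scalar rational iteration by means of its degree, and the idea of weighing order against degree comes from there. We know of no earlier lower bound for the present problem.

The formulae that attain our bounds are built from classical material: inverse iteration (cf. [1] for its use in total least squares), Decell's expression for the generalized inverse [4], subspace iteration [8], rank reduction formulae [3], and Krylov determinants. Our contribution is the lower bounds and the description of the extremal formulae.

### 1.4. The Results of This Paper

The least degree of a formula of order $s\ge1$ is as follows (Theorems 4.3 and 6.3). In the last three lines we assume that $q$ does not vanish identically on $\mathcal V$.

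| Quantity approximated | Least degree |
|---|---|
| $\hat x$, or one component, for $k=n$ | $ns$ |
| $\hat x$, or one component, for $k<n$ | $2k\lceil s/2\rceil$ |
| $\hat C$, by an arbitrary pair ($s\ge2$) | $2k\lceil s/2\rceil$ |
| $\hat C$, by a pair of rank at most $k$ | $k(2s-1)$ |
| $\hat C$, by projecting $C$ orthogonally on a space of dimension at most $k$ | $2ks$ |

Thus the $O(\varepsilon^2)$ of [15] cannot be improved below degree $3n$ in the full rank case, or below degree $4k$ in the deficient case. Pivoting and coefficients that depend on $\varepsilon$ do not help (Theorem 4.7).

For $k=n$ we prove two further results. The first is a converse of the theorem of [15]: every second order formula for $\hat x$ whose numerator and denominator have degree at most $2n$ is an orthogonal projection method (Corollary 4.6). The second gives the least degree for one component when square roots, or roots of any algebraic equation, are admitted (Theorem 5.3). For third order the saving is exactly one, from $3n$ to $3n-1$. For $k<n$ we have only a partial result on roots (Remark 5.5).

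## 2. THE IDEA IN THE CASE $k=n$

If $k=n$, the vector $(\hat x^T,-1)^T$ is a right singular vector of $C$ for the smallest singular value. A formula $p/q$ of order $s$ thus provides a polynomial vector $w=(p^T,-q)^T$ that has this direction up to $O(\varepsilon^s)$.

Now freeze the singular vectors $u_j,v_j$, and regard the singular values in $C=\sum\sigma_ju_jv_j^T$ as independent variables. A polynomial cannot know which of them is the small one. When $\sigma_j\to0$, the vector $w$ must line up with $v_j$, so $v_i^Tw$ must be divisible by $\sigma_j^s$ for $i\ne j$. For fixed $i$ this applies to $n$ values of $j$. Hence $w$ has degree at least $ns$.

The same device works for one component and for $k<n$ if it is applied to one monomial at a time. It does not explain the parity effect in the table, or the price of restoring the rank exactly. For these we shall let two of the singular vectors rotate, and use the fact that a polynomial remains regular where two singular values meet.

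## 3. DEFINITIONS AND TOOLS

### 3.1. Frames

We write $G=C^TC$. The first and last unit vectors of $\mathbb R^N$ are $e_1$ and $e_N$. The symbol $\|\cdot\|$ stands for the euclidean or spectral norm.

A *frame* $(U,V)$ consists of an $m\times N$ matrix with orthonormal columns $u_j$ and an orthogonal $N\times N$ matrix with columns $v_j$. Given a frame, we put

$$C(\sigma)=U\operatorname{diag}(\sigma)V^T,\qquad\sigma\in\mathbb R^N .$$

The $\sigma_j$ need not be positive or ordered.

The letter $S$ denotes a $k$-element subset of $\{1,\dots,N\}$, and $K=\{1,\dots,k\}$. Let $Q_S=\sum_{l\notin S}v_lv_l^T$. If $Q_Se_N\ne0$, we define $x^S=x^S(V)\in\mathbb R^n$ by

$$\begin{pmatrix}x^S\\-1\end{pmatrix}=-\frac{Q_Se_N}{e_N^TQ_Se_N}. \tag{3.1}$$

This is the shortest vector in $\operatorname{span}(Q_S)$ with last component $-1$. The Eckart–Young theorem therefore gives

**PROPERTY 3.1.** If $Q_Se_N\ne0$ and $\min_{t\in S}|\sigma_t|>\max_{l\notin S}|\sigma_l|$, then for $C=C(\sigma)$ we have $\hat C=C(I-Q_S)$ and $\hat x=x^S$.

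We call $V$ *separating* if its last row contains no zero and $x_1^S\ne x_1^{S'}$ whenever $S'$ arises from $S$ by exchanging one element.

**PROPERTY 3.2.** The separating matrices form a dense open subset of the orthogonal group.

Indeed, let $t\in S$ be exchanged for $l\notin S$. The choice $v_t=(e_1+e_N)/\sqrt2$, $v_l=\pm(e_1-e_N)/\sqrt2$ gives $x_1^S=1$ and $x_1^{S'}=-1$. So each of the finitely many excluded conditions defines a proper analytic subset of either component of the group.

### 3.2. Order

Since $k<m$, the set $\mathcal V$ is a connected analytic manifold. The functions $\hat C$ and $\hat x$ are analytic in a neighborhood of it.

For a function $f$ analytic near $\mathcal V$, let $\operatorname{ord}f$ be the least $j$ for which the coefficient of $\varepsilon^j$ in $f(C_0+\varepsilon E)$ does not vanish identically on $\mathcal V\times\mathbb R^{m\times N}$. If there is no such $j$, we put $\operatorname{ord}f=\infty$. By analyticity this leading coefficient is nonzero almost everywhere.

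Hence $p/q$ has order $s$ as a formula for $\hat x$ iff

$$\operatorname{ord}(p-q\hat x)\ge\operatorname{ord}q+s, \tag{3.2}$$

and likewise for $\hat x_1$ and $\hat C$. An error $O(\varepsilon^s)$ on any set of $(C_0,E)$ of positive measure already implies (3.2).

The *$S$-weight* of a monomial $\sigma^\kappa=\prod\sigma_j^{\kappa_j}$ is $\sum_{l\notin S}\kappa_l$.

**LEMMA 3.3.**

(a) *Let $\Phi$ be a polynomial with $\operatorname{ord}\Phi(C,\hat C,\hat x)\ge j$. For any frame and any $S$ with $Q_Se_N\neq0$, all monomials of the polynomial*
$$\sigma\mapsto\Phi\bigl(C(\sigma),\,C(\sigma)(I-Q_S),\,x^S\bigr)$$
*have $S$-weight at least $j$.*

(b) *Let $q$ be a polynomial with $\operatorname{ord}q=j<\infty$. Then there is a frame, with $V$ separating, for which $q(C(\sigma))$ contains a monomial of $K$-weight $j$.*

*Proof.* (a) Give nonzero values to the $\sigma_t$ with $t\in S$, and multiply the other $\sigma_l$ by $\varepsilon$. This yields a line $C_0+\varepsilon E$ with $C_0\in\mathcal V$. By Property 3.1 the polynomial is $O(\varepsilon^j)$ on every such line.

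(b) By (a), no frame gives a monomial of smaller weight. If none gave weight $j$, then on bounded sets $|q(C)|$ would be at most a constant times the $(j+1)$st power of the $(k+1)$st singular value of $C$. This would imply $\operatorname{ord}q>j$. So the frames giving weight $j$ form a nonempty open set, and Property 3.2 applies. ■

### 3.3. Rotating Two Singular Vectors

Given a frame and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_{k-1})$, we put

$$C[X]=U(\Sigma\oplus X\oplus0)V^T,\qquad X\in\mathbb R^{2\times2}. \tag{3.3}$$

Blocks of order zero are omitted. Every $X$ can be written as

$$X=R_\phi\operatorname{diag}(\mu,\nu)R_\psi^T, \tag{3.4}$$

where $R_\phi$ is the rotation through $\phi$. The parameters $(\phi+\frac\pi2,\psi+\frac\pi2,\nu,\mu)$ give the same $X$.

Let $(U_\phi,V_\psi)$ be the frame obtained by rotating columns $k$ and $k+1$ of $U$ and $V$ accordingly. In this frame $C[X]=C(\sigma)$ with $\sigma=(\sigma_1,\dots,\sigma_{k-1},\mu,\nu,0,\dots,0)$. We shall apply Lemma 3.3(a) to it with $S=K$ and with $S=K':=\{1,\dots,k-1,k+1\}$.

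The next lemma is a real $2\times2$ analogue of the representation theorems for orthogonally additive polynomials (cf. [13]).

**LEMMA 3.4.** *Let $g$ be a form of degree $s\ge1$ on $\mathbb R^{2\times2}$ such that, with (3.4),*
$$g(X)=f(\phi,\psi)\mu^s+\tilde f(\phi,\psi)\nu^s .$$
*If $s$ is odd, $f$ is a linear combination of the four functions $e^{\pm i\phi\pm i\psi}$. If $s$ is even, $f$ is a linear combination of $1$, $e^{\pm2i\phi}$ and $e^{\pm2i\psi}$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Then $X$ acts as $\zeta\mapsto\alpha\zeta+\beta\bar\zeta$, where

$$\alpha=\tfrac12(\mu+\nu)e^{i(\phi-\psi)},\qquad\beta=\tfrac12(\mu-\nu)e^{i(\phi+\psi)} .$$

Expand $g$ in monomials in $\alpha,\bar\alpha,\beta,\bar\beta$. The Fourier coefficient of $g$ belonging to $e^{ij(\phi-\psi)+il(\phi+\psi)}$ is then seen to be divisible by $(\mu+\nu)^{|j|}(\mu-\nu)^{|l|}$. It vanishes unless $j+l\equiv s \pmod 2$.

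By hypothesis this coefficient has the form $c\mu^s+c'\nu^s$. Such a binomial, if nonzero, is not divisible by $(\mu\pm\nu)^2$. Hence only $|j|,|l|\le1$ can occur. ■

We also need a standard fact from real algebra [2, Theorem 4.5.1].

**PROPERTY 3.5.** Let $g$ be an irreducible real polynomial that takes both signs. Then $g$ divides every real polynomial that vanishes at all real zeros of $g$.

## 4. FORMULAE FOR THE SOLUTION

### 4.1. Two Examples

**EXAMPLE 4.1.** Let $s$ be even. Let $W$ be the coefficient of $z^{n-k}$ in $\operatorname{adj}(zI+G^{s/2})$, and define $\xi$ by

$$\begin{pmatrix}\xi\\-1\end{pmatrix}=-\frac{We_N}{e_N^TWe_N}. \tag{4.1}$$

Numerator and denominator have degree $ks$.

To estimate the error, take an ordered singular value decomposition of a matrix $C$ near $\mathcal V$, and put $\pi_S=\prod_{t\in S}\sigma_t$. Then $W=\sum_S\pi_S^sQ_S=\pi_K^s(Q_K+\Delta)$ with $\Delta$ positive semidefinite. Grouping the sets $S$ by $j=|S\setminus K|$, we find

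$$\|\Delta\|\le\sum_{j\ge1}\frac{\eta^j}{(j!)^2}\le e^\eta-1,\qquad\eta:=\sum_{t\le k}\sigma_t^{-s}\,\sum_{l>k}\sigma_l^s .$$

Let $y=Q_Ke_N/(e_N^TQ_Ke_N)$. The vectors (4.1) and (3.1) differ, up to sign, by

$$\frac{(I-ye_N^T)\Delta e_N}{e_N^T(Q_K+\Delta)e_N}.$$

Since $\|I-ye_N^T\|^2=\|y\|^2=1/(e_N^TQ_Ke_N)=1+\|\hat x\|^2$, we obtain

$$\|\xi-\hat x\|\le(1+\|\hat x\|^2)^{3/2}(e^\eta-1). \tag{4.2}$$

This is $O(\varepsilon^s)$ near every point of $\mathcal V$.

For $s=2$ the formula is Decell's expression [4] for $A^+b$, used as though $A$ had rank $k$. If moreover $k=n$, it is ordinary least squares.

**EXAMPLE 4.2.** Let $k=n$ and let $s$ be odd. Put $C_s=CG^{(s-1)/2}$, and solve the first $n$ equations of the pair $C_s$ by Cramer's rule. Numerator and denominator have degree $ns$, and the denominator is nonzero at the pair with $A=\binom I0$, $b=0$.

If $C$ is replaced by $\hat C$, then $C_s$ changes by $O(\varepsilon^s)$ and becomes a pair with the exact solution $\hat x$. Hence this formula has order $s$.

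### 4.2. The Lower Bound

**THEOREM 4.3.** *For $s\ge1$, the least degree of a formula of order $s$ for $\hat x_1$, and also for $\hat x$, is*

$$D(s)=\begin{cases}ns&\text{if }k=n,\\ 2k\lceil s/2\rceil&\text{if }k<n.\end{cases}$$

*Proof.* The examples attain $D(s)$ for the whole vector. For the lower bound, let $p/q$ have order $s$ for $\hat x_1$, and let $j=\operatorname{ord}q$.

By Lemma 3.3(b) there are a frame with $V$ separating and a monomial $\sigma^\kappa$ of $K$-weight $j$ whose coefficient $q_\kappa$ in $q(C(\sigma))$ is nonzero. Let $p_\kappa$ be its coefficient in $p(C(\sigma))$. By (3.2) and Lemma 3.3(a),

$$p_\kappa=x_1^Sq_\kappa\quad\text{whenever the $S$-weight of $\sigma^\kappa$ is less than }j+s .$$

This applies to $S=K$. Since $V$ is separating, it cannot also apply to the set obtained by exchanging some $t\le k$ for some $l>k$. The weight for that set is $j+\kappa_t-\kappa_l$. Hence

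$$\kappa_t\ge s+\kappa_l\qquad(t\le k<l). \tag{4.3}$$

It follows that $\deg q\ge ks$, and that $\deg q>k(s+1)$ if $j\ge1$.

There remains the case where $j=0$, $k<n$ and $s$ is odd. We must show that no $\kappa_t$ with $t\le k$ equals $s$. Suppose one does. After a permutation of the first $k$ columns of the frame we have $\kappa_k=s$.

In $p(C[X])$ and $q(C[X])$ take the coefficient of $\sigma_1^{\kappa_1}\cdots\sigma_{k-1}^{\kappa_{k-1}}$. Let $p'(X)$ and $q'(X)$ be the homogeneous parts of degree $s$ of these coefficients.

Put $x(\psi)=x_1^K(V_\psi)$, so that $x_1^{K'}(V_\psi)=x(\psi+\frac\pi2)$. Because $k<n$, the column $v_N$ is not rotated, and its last component is nonzero. Therefore $x(\psi)$ is finite and analytic for *all* real $\psi$. Moreover $x(0)\ne x(\frac\pi2)$.

By Lemma 3.3(a),

$$\nu^s\ \text{ divides }\ p'-x(\psi)q',\qquad\mu^s\ \text{ divides }\ p'-x(\psi+\tfrac\pi2)q' .$$

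Thus $p'$ and $q'$ are combinations of $\mu^s$ and $\nu^s$ for a dense set of $\psi$, and by continuity for all $\psi$.

Take $\phi=0$, and let $f_p(\psi)$ and $f_q(\psi)$ be the coefficients of $\mu^s$. By Lemma 3.4 both are linear forms in $\cos\psi$ and $\sin\psi$. Also $f_p=xf_q$ and $f_q(0)=q_\kappa\ne0$. Now $f_q$ has a real zero, and $f_p$ vanishes there as well. So the two forms are proportional and $x(\psi)$ is constant, which is a contradiction. ■

**REMARK 4.4.** An orthogonal change of the unknowns shows that $\hat x_1$ may be replaced by any nonzero linear functional of $\hat x$. The degree of the numerator played no part in the lower bound.

### 4.3. The Extremal Formulae for $k=n$

**THEOREM 4.5.** *Let $k=n$, let $s\ge2$ be even, and let $p$ and $q\neq0$ have degree at most $ns$. Then $p/q$ has order $s$ for $\hat x$ iff*

$$\begin{pmatrix}p\\-q\end{pmatrix}=(\operatorname{adj}G)^{s/2}c$$

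*for a constant vector $c\ne0$.*

*Proof.* In any frame,

$$(\operatorname{adj}G)^{s/2}c=\sum_i(c^Tv_i)\Bigl(\prod_{j\ne i}\sigma_j^s\Bigr)v_i . \tag{4.4}$$

This gives an error $O(\varepsilon^s)$ whenever $c$ is not orthogonal to $\ker(C_0)$. So the condition is sufficient.

Conversely, let $p/q$ have order $s$, and put $w=(p^T,-q)^T$. Apply Lemma 3.3(a) with $S$ the complement of $\{j\}$. It shows that $\sigma_j^s$ divides $v_i^Tw$ for $i\ne j$. This holds for a dense set of frames, and hence for all. The bound on the degree now gives

$$w(C(\sigma))=\sum_if_i(U,V)\Bigl(\prod_{j\ne i}\sigma_j^s\Bigr)v_i \tag{4.5}$$

with continuous functions $f_i$. The $i$th term is the value of $w$ at $\sigma_i=0$. It therefore suffices to prove that $f_N=c^Tv_N$ for a constant vector $c$.

Let $U_1$ and $V_1$ consist of the first $n$ columns of $U$ and $V$. By (4.5), the polynomial $Y\mapsto w(U_1YV_1^T)$ on $\mathbb R^{n\times n}$ is bounded by a constant times $|\det Y|^s$. Using Property 3.5 $s$ times, we see that it equals $(\det Y)^s$ times a constant vector. Since $s$ is even, $f_N$ thus depends only on $\operatorname{span}(U_1)$ and $v_N$.

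Next use (3.3) with $\Sigma=I$, and write $f(\phi,\psi)=f_N(U_\phi,V_\psi)$. By (4.5), Lemma 3.4 applies to $v_n^Tw(C[X])$ and $v_N^Tw(C[X])$. Their coefficients of $\mu^s$ are $-f\sin\psi$ and $f\cos\psi$. Hence both $fe^{i\psi}$ and $fe^{-i\psi}$ are combinations of $1$, $e^{\pm2i\phi}$ and $e^{\pm2i\psi}$. This is possible only if $f$ is a combination of $e^{i\psi}$ and $e^{-i\psi}$.

So $f$ does not depend on $\phi$. Any two $n$-dimensional subspaces of $\mathbb R^m$ are connected by finitely many such plane rotations, and thus $f_N$ depends on $v_N$ alone. On each great circle it is the restriction of a linear function. Its homogeneous extension of degree one is then linear on every plane, and hence linear. ■

**COROLLARY 4.6.** *Let $k=n$. Consider the second order formulae for $\hat x$ whose numerator and denominator have degree at most $2n$. These are exactly the solutions of the pairs obtained by projecting $C$ orthogonally on $\operatorname{span}(C\Omega)$, with $\Omega$ a constant $N\times n$ matrix of rank $n$. Ordinary least squares is the only one whose denominator has no zero on $\mathcal V$.*

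*Proof.* Let the columns of $\Omega$ span $c^\perp$. For nonsingular $G$, the vector $w=(\operatorname{adj}G)c$ spans the solutions of $(C\Omega)^TCw=0$. This is the projected system.

By (4.4), the denominator vanishes at a pair of $\mathcal V$ with solution $x_0$ iff $(x_0^T,-1)c=0$. No such $x_0$ exists iff $c$ is a multiple of $e_N$. In that case $\operatorname{span}(C\Omega)=\operatorname{span}(A)$. ■

### 4.4. Pivoting and Tolerances

A practical method may choose among several formulae. Its coefficients may also depend on the noise level, as in regularization. The following form of the lower bound covers both possibilities.

**THEOREM 4.7.** *Fix an integer $d\ge0$. Put $s=\lfloor d/n\rfloor$ if $k=n$, and $s=2\lfloor d/(2k)\rfloor$ if $k<n$. Let $(C_0,E)$ be random, with any density on $\mathcal V\times\mathbb R^{m\times N}$, and let $\delta>0$. Then there are $c,\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0)$ and all polynomials $p$ and $q\ne0$ of degree at most $d$,*

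$$|p/q-\hat x_1|\ge c\,\varepsilon^s\quad\text{at }C_0+\varepsilon E$$

*with probability at least $1-\delta$.*

*Proof.* Let $L$ be the finite-dimensional space of all pairs $(p,q)$ of degree at most $d$, and write $f=p-q\hat x_1$. Since $D(s+1)>d$, Theorem 4.3 shows that every nonzero element of $L$ satisfies

$$\operatorname{ord}f<\infty,\qquad\operatorname{ord}q\ge\operatorname{ord}f-s. \tag{4.6}$$

For $q=0$ this is trivial.

Choose a basis $(p_i,q_i)$ of $L$ that contains a basis of each of the nested subspaces $\{\operatorname{ord}f\ge j\}$. Put $\beta_i=\operatorname{ord}f_i$ and

$$f_i^*(C_0,E)=\lim_{\varepsilon\to0}\varepsilon^{-\beta_i}f_i(C_0+\varepsilon E).$$

These analytic functions are linearly independent. For equal $\beta_i$ this follows from the choice of the basis, and different $\beta_i$ give different degrees of homogeneity in $E$.

A nontrivial combination of the $f_i^*$ therefore vanishes with probability zero. By compactness and dominated convergence there is $c_1>0$ such that

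$$\operatorname{Prob}\Bigl(\bigl|\textstyle\sum\theta_if_i^*\bigr|\le2c_1\Bigr)\le\delta/2\qquad\text{whenever }\max|\theta_i|=1 .$$

Take a compact set of $(C_0,E)$ with probability at least $1-\delta/2$. On this set the limits above are uniform. By (4.6) we also have $|q_i|\le c_2\varepsilon^{\beta_i-s}$ there for $\varepsilon\le1$.

Now write $(p,q)=\sum\gamma_i(p_i,q_i)$. Put $\Gamma=\max|\gamma_i|\varepsilon^{\beta_i}$ and $\theta_i=\gamma_i\varepsilon^{\beta_i}/\Gamma$. For $\varepsilon$ below a bound independent of the $\gamma_i$, we get

$$|f|\ge c_1\Gamma,\qquad|q|\le c_2(\dim L)\,\Gamma\varepsilon^{-s}$$

with probability at least $1-\delta$. Since $q\ne0$ almost surely, division completes the proof. ■

**REMARK 4.8.** Suppose a method selects, by any rule, one of at most $J$ formulae with numerator and denominator of degree at most $d$, where $J$ is fixed. The theorem with $\delta/J$ in place of $\delta$ gives the same conclusion for this method. The exponent $s$ is best possible by Sec. 4.1. Our proof gives no explicit value for $c$.

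## 5. FORMULAE INVOLVING ROOTS

Square roots are counted as noniterative operations in [15, Example 4.4], and one may ask whether they help. A quantity $\xi$ computed with rational operations and $t$ square roots satisfies an equation $F(\xi,C)=0$, where $F(z,C)$ is a nonzero polynomial of degree at most $2^t$ in $z$.

We admit all equations of degree at most $r$ in $z$, and measure them by their total degree in $C$. The equation $qz-p=0$ is the case $r=1$. We say that $F$ has order $s$ if it has a root $\hat x_1+O(\varepsilon^s)$ for almost all $(C_0,E)$.

Except in Remark 5.5 we assume $k=n$. For $r,s\ge1$ we put

$$\rho=\min(r,\,n+1,\,\lceil s/2\rceil),\qquad D_r(s)=ns-(\rho-1)(s-\rho). \tag{5.1}$$

**EXAMPLE 5.1.** Let $a(z)=e_1+ze_N$. For even $s$ put $Z=G^{s/2}\Omega$, and for odd $s$ put $Z=C_s^T\Psi$, with $C_s$ as in Example 4.2. Here $\Omega$ and $\Psi$ are constant matrices with $N-\rho$ columns. Consider

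$$F(z,C)=\det\bigl(a(z)\mid Ga(z)\mid\cdots\mid G^{\rho-1}a(z)\mid Z\bigr).$$

Its degree in $z$ is at most $\rho$. Its degree in $C$ is $\rho(\rho-1)+(N-\rho)s=D_r(s)$.

Let $v_N$ belong to the smallest singular value of $C$. Then $v_N\perp a(\hat x_1)$. So for $z=\hat x_1$ the first $\rho$ columns are orthogonal to $v_N$, whereas $v_N^TZ=O(\varepsilon^s)$. Hence $F(\hat x_1,C)=O(\varepsilon^s)$.

Now choose $C_0\in\mathcal V$ with distinct singular values and with $v_j^Ta(\hat x_1)\ne0$ for all $j\le n$. At $C_0$ the vectors $G^ja(\hat x_1)$, $1\le j<\rho$, are independent. Choose $\Omega$ or $\Psi$ so that $Z$ completes them to a basis of $v_N^\perp$.

Then $F(z,C_0)$ is the product of $v_N^Ta(z)$ and a polynomial that is nonzero at $\hat x_1$. Thus $\partial F/\partial z\ne0$ at $(\hat x_1,C_0)$, and by analyticity the same holds at almost all points of $\mathcal V$. The implicit function theorem now shows that $F$ has order $s$.

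For the lower bound we put $c_j=\min(s,2j)$ if $j<r$, and $c_j=s$ if $j\ge r$. Then $D_r(s)=c_1+\dots+c_n$.

**LEMMA 5.2.** *Let $m\ge N\ge2$, and let $a(z)=a_0+za_1$ with independent $a_0,a_1\in\mathbb R^N$. Let $F(z,C)\ne0$ have degree at most $r$ in $z$. Suppose that for all real $z$, all frames and all $j$,*

$$v_j\perp a(z)\quad\Longrightarrow\quad\sigma_j^s\ \text{ divides }\ F(z,C(\sigma)). \tag{5.2}$$

*Then $F$ has degree at least $c_1+\dots+c_{N-1}$ in $C$.*

*Proof.* Let $h$ be the largest degree in $\sigma_N$ that $F(z,C(\sigma))$ has in any frame. We first show that $h\ge c_{N-1}$. This is clear if $h\ge s$, so let $h<s$.

By (5.2), $F(z,C)$ then vanishes whenever some right singular vector of $C$ is orthogonal to $a(z)$. This has two consequences.

First, for a dense set of $V$ the equations $v_j^Ta(z)=0$, $j=1,\dots,N$, give $N$ distinct values of $z$. Since $F\ne0$, we must have $r\ge N$.

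Second, if $\sigma_N=\pm\sigma_j$ for some $j<N$, there is a whole plane of right singular vectors, and one of them is orthogonal to $a(z)$. So $\prod_{j<N}(\sigma_N^2-\sigma_j^2)$ divides $F(z,C(\sigma))$, and $h\ge2(N-1)$.

Together these give $h\ge c_{N-1}$, which proves the lemma for $N=2$.

For $N>2$ we use induction. The frames attaining $h$ form an open set, so we can choose one with $v_N\notin\operatorname{span}(a_0,a_1)$. Let $F'(z,Y)$ be the coefficient of $\sigma_N^h$ in

$$F\bigl(z,U(Y\oplus\sigma_N)V^T\bigr),\qquad Y\in\mathbb R^{(N-1)\times(N-1)} .$$

Then $F'\ne0$ and $\deg_YF'\le\deg_CF-h$.

Let $V_1$ consist of the first $N-1$ columns of $V$. The vectors $V_1^Ta_0$ and $V_1^Ta_1$ are independent. Each frame for $Y$ extends to a frame for $C$, so $F'$ satisfies (5.2) with $V_1^Ta(z)$ in place of $a(z)$. The induction hypothesis applied to $F'$ finishes the proof. ■

**THEOREM 5.3.** *Let $k=n$. Among the nonzero polynomials $F(z,C)$ of order $s$ and of degree at most $r$ in $z$, the least degree in $C$ is $D_r(s)$.*

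*Proof.* Example 5.1 attains this value. Conversely, if $F$ has order $s$, then $\operatorname{ord}F(\hat x_1,C)\ge s$.

Lemma 3.3(a) gives (5.2) for $a(z)=e_1+ze_N$, provided $v_j$ has a nonzero last component. Such vectors are dense among the unit vectors orthogonal to $a(z)$. So (5.2) holds in general, and Lemma 5.2 applies. ■

**REMARK 5.4.** By (5.1), roots save at most $(s-1)^2/4$ in the degree, however large $n$ and $r$ are. For $s=2$ they save nothing. In this measure ordinary least squares is therefore optimal among all algebraic formulae of second order. For $r>n$ and $s\ge2n$ we have $D_r(s)=n(n+1)$. This is the degree of the exact equation $\det(a\mid Ga\mid\cdots\mid G^na)=0$.

**REMARK 5.5.** For $k<n$ we have not determined the least degree for all $r$. However, let $r\le n-k+1$, and let $F$ have order $s$ and not vanish identically on $\mathbb R\times\mathcal V$. Then its degree in $C$ is at least $ks$, which is sharp for even $s$.

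To see this, use Lemma 3.3(b) to find a separating $V$ and a monomial $\sigma^\kappa$ of $K$-weight zero whose coefficient is a nonzero polynomial in $z$. Suppose $\kappa_t<s$ for some $t\le k$. By Lemma 3.3(a) this polynomial then vanishes at $x_1^S$ for all $S\supset K\setminus\{t\}$. These are $n-k+2>r$ distinct points, which is impossible.

## 6. FORMULAE FOR THE NEAREST PAIR

### 6.1. Three Classes of Formulae

We now approximate $\hat C$ by $\tilde C=P/q$, where $P$ is a matrix polynomial. Throughout this section $q$ is assumed not to vanish identically on $\mathcal V$.

We say that the formula *restores rank* if $\operatorname{rank}(P)\le k$ for all $C$. If it also has order 1, then $\tilde C$ is a consistent rank $k$ pair near each point of $\mathcal V$ where $q\ne0$.

We call it a *projection formula* if, wherever $q\ne0$, we have $\tilde C=\Pi C$ for some orthogonal projector $\Pi$ of rank at most $k$.

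**EXAMPLE 6.1.**

(a) Let $s$ be even. Let $\gamma=\sum_S\pi_S^s$ be the $k$th elementary symmetric function of the eigenvalues of $G^{s/2}$. With $W$ from Example 4.1 we have $W/\gamma=Q_K+O(\varepsilon^s)$. Hence $C(\gamma I-W)/\gamma$ has order $s$ and degree $ks$.

(b) Let $\Omega$ and $\Psi$ consist of the first $k$ columns of the identity matrices of orders $N$ and $m$. Put

$$\begin{aligned}Y&=C_s\Omega,& Z&=C_s^T\Psi,& M&=\Psi^TC_{2s-1}\Omega&&(s\text{ odd}),\\ Y&=(CC^T)^{s/2}\Psi,& Z&=G^{s/2}\Omega,& M&=\Omega^TC_{2s-1}^T\Psi&&(s\text{ even}).\end{aligned}$$

The matrix $M$ is nonsingular almost everywhere on $\mathcal V$. At such points, substitution of the singular value decomposition gives $YM^{-1}Z^T=C$.

Replacing $C$ by $\hat C$ changes $Y$, $Z$ and $M$ by $O(\varepsilon^s)$. Hence $YM^{-1}Z^T$ has order $s$. It restores rank, and its denominator $\det M$ has degree $k(2s-1)$.

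(c) For the same reason, $Y(Y^TY)^{-1}Y^TC$ is a projection formula of order $s$. Its degree is $2ks$. For $s=1$ it gives the pair of HFTI when the first $k$ columns are the pivots.

### 6.2. The Lower Bounds

We first treat $2\times2$ matrices, in the notation (3.4).

**LEMMA 6.2.** *Let $g\ne0$ be a form of degree $h$ on $\mathbb R^{2\times2}$, and let $B$ be a $2\times2$ matrix of forms of degree $h+1$. Suppose that for all $\phi$ and $\psi$,*

$$R_\phi^TBR_\psi\equiv g\operatorname{diag}(\mu,0)\pmod{\nu^s},\qquad R_\phi^TBR_\psi\equiv g\operatorname{diag}(0,\nu)\pmod{\mu^s}. \tag{6.1}$$

(a) *If $s\ge2$, then $h\ge2\lceil s/2\rceil$.*

(b) *If $\det B=0$ identically, then $h\ge2s-1$.*

(c) *If $\det B=0$ identically and $B$ vanishes at all real zeros of $g$, then $h\ge2s$.*

*Proof.* Let $b_1$ and $b_2$ be the diagonal elements of $R_\phi^TBR_\psi$. By (6.1), $\mu^s$ divides $b_1$, and $\mu\nu^s$ divides $b_1-\mu g$. The same holds for $b_2$ with $\mu$ and $\nu$ interchanged. The off-diagonal elements are divisible by $\mu^s\nu^s$, so they vanish if $h\le2s-2$.

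(a) If $h<s$, then $b_1=\mu g$ and $b_2=\nu g$. So $(\mu\nu)^{s-1}$ divides $g$, and $h\ge2s-2\ge s$. This contradiction shows that $h\ge s$.

Now let $s\ge3$ be odd, and suppose $h=s$. The relations for $b_1$ show that $g$ contains only $\mu^s$, $\mu^{s-1}\nu$ and $\nu^s$. Those for $b_2$ leave only $\mu^s$, $\mu\nu^{s-1}$ and $\nu^s$. Hence

$$g=f\mu^s+\tilde f\nu^s,\qquad B=R_\phi\operatorname{diag}(f\mu^{s+1},\tilde f\nu^{s+1})R_\psi^T .$$

Here $f\ne0$, because $\tilde f(\phi,\psi)=f(\phi+\frac\pi2,\psi+\frac\pi2)$.

By Lemma 3.4, $f$ contains one of the four exponentials $\chi=e^{\pm i\phi\pm i\psi}$, so $f\chi$ contains $\chi^2$. But $f\chi$ is a complex linear combination of the coefficients of $\mu^{s+1}$ in the elements of $B$. Since $s+1$ is even, this contradicts Lemma 3.4.

(b) Suppose $h\le2s-2$. Then $b_1b_2=0$ for all $\phi,\psi,\mu,\nu$. By analyticity one factor vanishes identically, and by the symmetry noted after (3.4) so does the other. Then $\mu^s\nu^s$ divides $g$, which is impossible.

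(c) In view of (b) we need only exclude $h=2s-1$. In that case $g$ has an irreducible real factor $g_0$ of odd degree. This factor changes sign, so it divides $B$ by Property 3.5.

The form $g_0$ is not a multiple of $\det X$. Again by Property 3.5, it does not vanish on all singular matrices. For a dense set of $(\phi,\psi)$ it is therefore prime to $\mu\nu$ as a polynomial in $\mu$ and $\nu$.

Consequently $B/g_0$ and $g/g_0$ satisfy (6.1) for these $(\phi,\psi)$, and by continuity for all. This contradicts (b). ■

**THEOREM 6.3.** *Consider the formulae of order $s\ge1$ for $\hat C$ whose denominator does not vanish identically on $\mathcal V$. The least degree is*

(a) *$2k\lceil s/2\rceil$ among all of them, provided $s\ge2$;*

(b) *$k(2s-1)$ among those that restore rank;*

(c) *$2ks$ among the projection formulae.*

*Proof.* Example 6.1 attains these values. Write the asserted degree as $kh^*$, and note that $h^*\le2s$ in each case.

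Let $P/q$ belong to the class in question. Take any frame and any nonsingular $\Sigma$ in (3.3). We claim that $q(C[X])$ has no terms of degree less than $h^*$ in $X$.

Suppose it has. Let $g$ be its lowest homogeneous part, of degree $h<h^*$; thus $h+1\le2s$. Partition the leading submatrix of order $k+1$ of $U^TP(C[X])V$ as

$$H(X)=\begin{pmatrix}H_{11}&H_{12}\\H_{21}&H_{22}\end{pmatrix},\qquad H_{22}\in\mathbb R^{2\times2}.$$

Apply Lemma 3.3(a) to $P-q\hat C$ in the frames $(U_\phi,V_\psi)$, with $S=K$ and $S=K'$. Since $\hat x$ does not occur, the condition $Q_Se_N\ne0$ may be dropped by continuity.

We find that $H_{11}-q\Sigma$, $H_{12}$ and $H_{21}$ are divisible by $\mu^s\nu^s$. So they have no terms of degree less than $2s$ in $X$.

We also find that $H_{22}$ and $q$ satisfy the congruences (6.1). Separating homogeneous parts, we see that $H_{22}$ has no terms of degree at most $h$. Its part $B$ of degree $h+1$ satisfies (6.1) together with $g$. In case (a) this contradicts Lemma 6.2(a).

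In cases (b) and (c) we have $\det H=0$. Multiply the first $k-1$ columns of $H(tX)$ by $t^{-h}$ and the last two by $t^{-h-1}$, and let $t\to0$. The limit is block upper triangular, with diagonal blocks $g\Sigma$ and $B$. Hence $\det B=0$ identically. In case (b) this contradicts Lemma 6.2(b).

In case (c) we have $\|Py\|\le|q|\,\|Cy\|$ for all $y$ wherever $q\neq0$, and by continuity for all $C$. Take $C=C[tX]$ and $y\in\operatorname{span}(v_k,v_{k+1})$, and let $t\to0$. This gives $\|B\|\le|g|\,\|X\|$, which contradicts Lemma 6.2(c). The claim is proved.

It follows that $\sigma_k^{h^*}$ divides $q(C(\sigma_1,\dots,\sigma_k,0,\dots,0))$ in every frame. By permuting the columns of the frame we get the same for each $\sigma_t^{h^*}$ with $t\le k$. In some frame this polynomial is nonzero, since $q$ does not vanish identically on $\mathcal V$. Hence $\deg q\ge kh^*$. ■

**REMARK 6.4.** For $s=1$, part (c) says that the pair delivered by HFTI, with fixed pivots, has the least degree among the projection formulae considered here. For large $s$, an exactly consistent pair within $O(\varepsilon^s)$ of $\hat C$ needs about twice the degree of a vector within $O(\varepsilon^s)$ of $\hat x$. Requiring that this pair be an orthogonal projection adds exactly $k$ to the degree, whatever the order.
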